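\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\best}{\operatorname{top}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\prev}{\operatorname{prev}}

\title{A Short Hardness Proof for the Core of a Housing Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the \emph{core} of a housing market is hard to compute in parallel. In such a market every agent owns one house and ranks houses strictly. The core is the unique reallocation that no group of agents can improve on using only its own houses. Zheng and Garg proved that computing it is \textbf{CC}-hard, and asked whether it is \textbf{P}-complete.

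In the first part of the paper, we turn a NOR circuit into a market by two preference rules, so that a gate is true exactly when its agent keeps its house. Deciding whether a given agent keeps its house is therefore \textbf{P}-complete, even when every list has at most three entries. This implies the \textbf{CC}-hardness theorem and answers the question.

In the second part, we give a short proof of their distributed bound. On a synchronous complete network of $n$ agents with identifiers $1,\dots,n$, where each agent knows the owners of the houses it lists, a deterministic algorithm finds the core in at most $2n-1$ rounds with fewer than $2n^2$ messages of $O(\log n)$ bits.
\end{abstract}

\section{Introduction}

The \emph{housing market} of Shapley and Scarf \cite{SS} is a basic model of exchange without money. Each agent brings one house, has strict preferences over houses, and leaves with one house. The outcome of interest is the \emph{core}: the allocation from which no group would withdraw to trade on its own. In the related \emph{housing allocation} problem the houses have no owners, and one asks for a \emph{Pareto optimal} matching. These models describe, for example, the assignment and exchange of dormitory rooms and offices.

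Both problems are easy sequentially. Gale's \emph{top trading cycle} (TTC) algorithm \cite{SS} finds the core, and Roth and Postlewaite \cite{RP} show that the core consists of exactly one allocation. Abraham, Cechl\'arov\'a, Manlove and Mehlhorn \cite{ACMM} use TTC to find a Pareto optimal matching of maximum cardinality in polynomial time.

The closest earlier work is that of Zheng and Garg \cite{ZG}, who study the parallel and distributed complexity of these problems. Their main hardness theorem \cite[Theorem~12]{ZG} says that computing the core is \textbf{CC}-hard. Here \textbf{CC} consists of the problems that reduce in logarithmic space to evaluating a comparator circuit. Their proof has two layers. The first is the theorem of Mayr and Subramanian \cite{MS} that lexicographically first maximal matching (LFMM) is \textbf{CC}-complete. The second is a stage-by-stage comparison of TTC with the parallel greedy algorithm for LFMM. Garg and Psomas \cite{GP} later used a similar reduction for round-robin allocation. We know of no other published hardness proof for the core of this market.

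Our proof needs neither layer. The market in \cite{ZG} trades only along cycles of length at most two. A longer cycle can remove all the outgoing wires of a gate at once, and this lets a market evaluate an ordinary Boolean circuit directly. To verify the construction we just name the cycles, gate by gate. The only outside result on complexity that we use is the textbook \textbf{P}-completeness of circuit evaluation \cite{Lad}. All we need to know about \textbf{CC} is that it lies in \textbf{P}.

The contributions are as follows.
\begin{itemize}
\item We show that deciding whether a given agent keeps its house in the core is \textbf{P}-complete, even for lists of at most three entries (Theorem~\ref{thm:main}). This contains the hardness theorem of \cite{ZG} and answers the question that closes that paper.
\item We obtain the distributed bound of \cite{ZG}, namely $O(n)$ rounds and $O(n^2)$ messages in the broadcast congested clique, by a deterministic algorithm with no cycle-finding subroutine (Theorem~\ref{thm:dist}).
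\end{itemize}
For completeness we also derive the \textbf{RNC}$^2$ and quasi-\textbf{NC}$^2$ bounds of \cite{ZG} for maximum cardinality Pareto optimal matching, using one matching computation in place of two. That argument rests on a known observation, and we claim no novelty for it.

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:parallel} proves the hardness theorem and then treats Pareto optimal matchings. Section~\ref{sec:dist} gives the distributed algorithm, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

A \emph{housing market} consists of a finite set $A$ of agents, each owning one house. We call a house by the name of its owner. Every agent has a strictly ordered list of houses, best first, that ends with its own house. Unlisted houses are worse than listed ones, and their order will play no role. An \emph{allocation} is a permutation $\mu$ of $A$, where $\mu(a)$ is the house that $a$ receives.

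\begin{definition}[Core]
A set $S\subseteq A$ \emph{blocks} $\mu$ if there is a permutation $\nu$ of $S$ such that every $a\in S$ likes $\nu(a)$ at least as much as $\mu(a)$, and some $a\in S$ strictly prefers $\nu(a)$. An allocation is in the \emph{core} if no set blocks it.
\end{definition}

Exactly one allocation is in the core \cite{SS,RP}, and we call it \emph{the} core.

\begin{definition}[Top trading cycle]
For $a\in R\subseteq A$, let $\best_R(a)$ be the first entry of $a$'s list that lies in $R$. We say that $a$ \emph{points to} $\best_R(a)$. A \emph{top trading cycle} of $R$ is a cycle of the map $\best_R$, possibly a loop. To \emph{clear} the cycle is to give each of its agents the house it points to, and to delete these agents from $R$.
\end{definition}

Every nonempty $R$ has a top trading cycle. The next lemma is the standard argument behind \cite{RP}. We include its proof so that the paper is self-contained.

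\begin{lemma}\label{lem:order}
Starting from $R=A$ and clearing top trading cycles one at a time, in any order, produces the core.
\end{lemma}

\begin{proof}
Let $\mu$ be the core. Suppose that $\mu(R)=R$, as holds initially, and let $C$ be a top trading cycle of $R$. Each $a\in C$ likes $\best_R(a)$ at least as much as $\mu(a)\in R$. If the two differed for some $a\in C$, then $C$ would block $\mu$. So clearing $C$ agrees with $\mu$, and $\mu(R\setminus C)=R\setminus C$.
\end{proof}

\begin{definition}[NOR circuit]
A \emph{NOR circuit} has gates $1,\dots,n$ and a set of wires $(u,v)$ with $u<v$. At most two wires enter each gate. A gate is \emph{true} if no wire enters it from a true gate, and \emph{false} otherwise.
\end{definition}

Constants need no separate treatment: a gate with no entering wire is true, and a gate fed by such a gate is false. The rule is the same as the greedy rule for maximal independent sets, whose \textbf{P}-completeness is due to Cook \cite{Cook}.

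\begin{fact}[\cite{Lad}; see {\cite[Appendix~A.1]{GHR}}]\label{fact:cvp}
Deciding whether a given gate of a NOR circuit is true is \textbf{P}-complete under logspace many-one reductions.
\end{fact}

This is the usual circuit value theorem. The circuit that simulates a Turing machine is generated in order of time, and each AND, OR or NOT gate can be replaced by at most three NOR gates.

\section{Parallel Complexity of Housing Markets and Housing Allocation}\label{sec:parallel}

In this section we first prove the hardness theorem. The idea is to have one agent for every gate and every wire. When a gate's turn comes, an entering wire is still in the market exactly when it carries the value true. Such a wire closes a cycle through the gate and all its outgoing wires, and so removes them.

\begin{theorem}\label{thm:main}
Deciding whether a given agent keeps its own house in the core of a housing market is \textbf{P}-complete under logspace many-one reductions. This holds even if every list has at most three entries, the agent's own house included. In particular, computing the core is \textbf{CC}-hard.
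\end{theorem}

\begin{proof}
The problem is in \textbf{P} by Lemma~\ref{lem:order}. For hardness, take a NOR circuit. The agents are its gates and its wires. The \emph{chain} of a gate $v$ is the sequence
\[
v,\ (v,w_1),\ \dots,\ (v,w_k)\qquad (w_1<\dots<w_k)
\]
formed by $v$ and the wires leaving it. Let $\last(v)$ be the last member of this chain, so that $\last(v)=v$ if $k=0$. For a wire $e$, let $\prev(e)$ be the member just before $e$ in its chain. The preference lists are
\[
\boxed{\begin{array}{ll}
\text{gate } v: & \text{the wires entering } v \text{ (in any order)},\ \ v;\\[3pt]
\text{wire } e=(u,v): & \prev(e),\ \ \last(v),\ \ e.
\end{array}}
\]
They have at most three entries. They can be written in logarithmic space, since $\prev$ and $\last$ are found by scanning the wires.

We clear cycles in steps $v=1,\dots,n$. We show by induction that step $v$ can be made to remove exactly
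\begin{center}
gate $v$, the remaining wires entering $v$, and, if $v$ is false, the wires leaving $v$.
\end{center}
If the earlier steps did so, then at the start of step $v$:
\begin{enumerate}
\item[(a)] the whole chain of $v$ remains;
\item[(b)] a wire $(u,v)$ remains if and only if $u$ is true;
\item[(c)] for each wire $e$ entering $v$, the agent $\prev(e)$ is gone, because it is an earlier gate or a wire entering an earlier gate.
\end{enumerate}

\emph{Suppose $v$ is true.} By (b) no wire entering $v$ remains, so $v$ points to itself. Clear this loop.

\emph{Suppose $v$ is false.} By (b), $v$ points to an entering wire $e$. By (c) and (a), $e$ points to $\last(v)$. By (a), each wire in the chain of $v$ points to the member before it. Clear the resulting cycle
\[
v\to e\to (v,w_k)\to\dots\to(v,w_1)\to v,
\]
which is $v\to e\to v$ if $k=0$. Any other remaining wire entering $v$ has now lost its first two choices. It points to itself, and we clear that loop too.

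This completes the induction. By Lemma~\ref{lem:order}, agent $v$ keeps its house in the core if and only if gate $v$ is true, and Fact~\ref{fact:cvp} gives \textbf{P}-hardness. Comparator circuits can be evaluated in polynomial time, so $\mathbf{CC}\subseteq\mathbf{P}$ and \textbf{CC}-hardness follows.
\end{proof}

Figure~\ref{fig:example} shows the construction on five gates.

\begin{figure}[htb]
\centering
\begin{tabular}{r@{:\ }l@{\qquad}r@{:\ }l@{\qquad}|cl}
\multicolumn{2}{l}{Gates} & \multicolumn{2}{l|}{Wires} & Step & Cycles cleared\\ \hline
$1$ & $1$ & $13$ & $1,\ 35,\ 13$ & 1 & $1\to1$\\
$2$ & $2$ & $14$ & $13,\ 45,\ 14$ & 2 & $2\to2$\\
$3$ & $13,\ 23,\ 3$ & $23$ & $2,\ 35,\ 23$ & 3 & $3\to13\to35\to34\to3$,\\
$4$ & $14,\ 34,\ 4$ & $34$ & $3,\ 45,\ 34$ & & then $23\to23$\\
$5$ & $35,\ 45,\ 5$ & $35$ & $34,\ 5,\ 35$ & 4 & $4\to14\to45\to4$\\
\multicolumn{2}{l}{} & $45$ & $4,\ 5,\ 45$ & 5 & $5\to5$
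\end{tabular}
\caption{The market for the circuit $g_1=g_2=\text{true}$, $g_3=\mathrm{NOR}(g_1,g_2)$, $g_4=\mathrm{NOR}(g_1,g_3)$, $g_5=\mathrm{NOR}(g_3,g_4)$. The wire $(u,v)$ is written $uv$. The gates that keep their houses are $1$, $2$ and $5$, which are the true gates.}
\label{fig:example}
\end{figure}

\begin{remark}
Three entries are needed unless $\mathbf{L}=\mathbf{P}$. With at most two entries, an agent can only ever point to its first choice or to itself. It therefore trades exactly when it lies on a cycle of first choices of length at least two, which can be tested in logarithmic space.
\end{remark}

\begin{remark}
Choosing the order of clearing also shortens the second layer of the proof in \cite{ZG}. There the agents are the vertices of a graph with ordered edges, and each lists its neighbors in edge order. The two ends of the first edge among the remaining vertices point to each other, so we clear that pair and repeat. The pairs cleared are, by definition, the greedy matching, and the leftover agents keep their houses. This is the familiar argument for globally ranked pairs \cite{ALMO}. It still depends on \cite{MS}, and it yields only \textbf{CC}-hardness.
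\end{remark}

\subsection{Maximum Cardinality Pareto Optimal Matching}

A housing allocation instance has $n$ agents and $m$ unowned houses. Each agent strictly ranks its acceptable houses and prefers any of them to being unmatched. A matching of acceptable pairs is \emph{Pareto optimal} if no other such matching is as good for every agent and better for some agent.

It is known that weighting pairs by rank produces Pareto optimal matchings \cite{ACMM,Man}. The parallel work is done by the following result, on which \cite{ZG} relies as well.

\begin{fact}[\cite{MVV,FGT}]\label{fact:mwpm}
A minimum weight perfect matching of a bipartite graph with polynomially bounded nonnegative integer weights can be found in \textbf{RNC}$^2$, and also in quasi-\textbf{NC}$^2$.
\end{fact}

\begin{theorem}[{\cite[Theorem~15]{ZG}}]
A maximum cardinality Pareto optimal matching can be found in \textbf{RNC}$^2$ and in quasi-\textbf{NC}$^2$.
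\end{theorem}

\begin{proof}
Charge each matched agent the rank of its house, and each unmatched agent $W=nm+1$. The ranks sum to less than $W$, so a matching of least total cost has maximum cardinality. It is Pareto optimal, since a Pareto improvement would lower the cost.

To find it, weight each acceptable pair by its rank. Add $n$ dummy houses, joined to every real agent with weight $W$. Add $m$ dummy agents, joined to every real and dummy house with weight $0$. Every matching of the instance extends to a perfect matching of this graph. The weight of a perfect matching is the cost of its real part. Now apply Fact~\ref{fact:mwpm}.
\end{proof}

\section{A Distributed Algorithm for Housing Markets}\label{sec:dist}

In this section we work in the broadcast congested clique, as in \cite{ZG}. The agents have identifiers $1,\dots,n$ and communicate in synchronous rounds over a complete network. In one round an agent may broadcast $O(\log n)$ bits, which counts as $n-1$ messages. Each agent knows $n$, its own list, and the owners of the houses on that list. If the owners are not known, one extra round of broadcasts announces them.

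The algorithm of \cite{ZG} finds the cycles of each TTC stage by pointer jumping, using either coin flips or graph coloring, and then synchronizes over a tree. Its deterministic version carries an extra factor of $\log^* n$. We instead follow a single path of pointers, as in the standard linear-time implementation of TTC (see \cite{ACMM}). Our only addition is that every agent can keep a copy of the path. All agents run the code in Figure~\ref{fig:alg}.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\underline{Code for agent $i$:}\\[2pt]
$R:=\{1,\dots,n\}$;\quad $S:=$ the empty sequence\\
\textbf{while} $R\neq\emptyset$ \quad (one round per iteration)\\
\hspace*{1.5em}\textbf{if} $S$ is empty \textbf{then} $S:=(\min R)$\\
\hspace*{1.5em}write $S=(s_1,\dots,s_k)$\\
\hspace*{1.5em}\textbf{if} $i=s_k$ \textbf{then} broadcast $\best_R(i)$\\
\hspace*{1.5em}$y:=$ the value broadcast in this round\\
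\hspace*{1.5em}\textbf{if} $y\notin S$ \textbf{then} append $y$ to $S$\\
\hspace*{1.5em}\textbf{else}, with $y=s_j$, clear $s_j\to\dots\to s_k\to s_j$ and delete it from $S$ and $R$
\end{minipage}}
\caption{Distributed TTC along one path.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:dist}
In this model, the deterministic algorithm in Figure~\ref{fig:alg} computes the core in at most $2n-1$ rounds, using at most $(2n-1)(n-1)$ messages of $O(\log n)$ bits.
\end{theorem}

\begin{proof}
All agents hear the same broadcasts, so they hold the same $R$ and $S$. The members of $S$ are distinct and lie in $R$, and $\best_R(s_t)=s_{t+1}$ for all $t<k$. Appending preserves this. So does deleting a final segment, because a best house stays best as long as it remains in $R$. Hence every cleared cycle is a top trading cycle, and Lemma~\ref{lem:order} shows that the result is the core.

Every round has one broadcast, and either clears a cycle or appends $y$. At most $n$ rounds clear a cycle. An agent leaves $S$ only when it leaves $R$, so it enters $S$ only once. Since agent $1$ enters before the first broadcast, at most $n-1$ rounds append $y$.
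\end{proof}

\section{Conclusion}\label{sec:concl}

Theorem~\ref{thm:main} settles the parallel complexity of the core under strict preferences. Its decision problem is in \textbf{NC} if and only if $\mathbf{NC}=\mathbf{P}$, and it is \textbf{CC}-complete if and only if $\mathbf{CC}=\mathbf{P}$. We leave two questions. The first, from \cite{ZG}, is whether an allocation that is only required to be individually rational and Pareto optimal can be found in \textbf{CC}. The second is whether the core can be computed in $o(n)$ rounds of the broadcast congested clique. The bound of Theorem~\ref{thm:dist} uses just one broadcast per round, so the model leaves room for this.

\end{document}
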